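\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\title{\bf\large Exponents of universal approximation for neural networks\\ on unbounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that on an unbounded domain the $L^p$ universality of shallow neural networks can depend on $p$ in an almost arbitrary way. For every $G_\delta$ set $P\subset[1,\infty)$, we construct a connected open subset of the plane, with smooth boundary, on which shallow ReLU, ELU, Softplus, LeakyReLU, logistic and Heaviside networks are dense in $L^p$ if and only if $p\in P$. For example, universality can hold exactly for $p\ge2$, exactly for $p=2$, exactly for $p\neq2$, or exactly for irrational $p$. We also prove that no other set can be the common set of exponents of these activation functions. Both results hold in every dimension greater than one.
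\end{abstract}

\section{Introduction}
Since the work of Cybenko \cite{Cybenko}, it has been known that one hidden layer suffices for approximation on a cube. On a bounded set the choice of $L^p$ norm is immaterial, because uniform approximation implies approximation in all of them. See \cite{Hornik}, \cite{Pinkus} for this theory.

Wang and Qu \cite{WQ} studied the Lebesgue measure on unbounded domains. For the usual activation functions, they proved that shallow networks are dense in $L^p(\RR\times[0,1]^n)$ when $p\ge2$, and that on a half-plane no nonzero shallow network belongs to any $L^p$. The condition $p\ge2$ enters only in the last lines of their lifting theorem, through the Hausdorff--Young inequality. One may therefore hope that on general domains universality is independent of $p\in(1,\infty)$, or at least that it passes from $L^2$ to larger exponents. We show that no principle of this kind exists. Given any $G_\delta$ set $P\subset[1,\infty)$, that is, any countable intersection of relatively open sets, we construct a smooth connected domain $\Omega\subset\RR^2$ such that for all $n\ge0$,
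\[
\text{shallow networks are dense in }L^p(\Omega\times[0,1]^n)\iff p\in P
\]
(Theorem \ref{dense}, Theorem \ref{notdense}). One domain serves for a whole class of activation functions, and for this class the $G_\delta$ condition is also necessary (Theorem \ref{main}).

Several other results on unbounded input spaces are available: bounded nonconstant activation functions are universal in $L^p(\mu)$ for every finite measure $\mu$ and every $p<\infty$ \cite{Hornik}; shallow networks approximate all of $C_0(\RR^n)$ uniformly \cite{Nuland}; they are dense in various weighted spaces \cite{NS}; ReLU networks with two hidden layers are dense in $L^p(\RR^n)$ \cite{WQ}, with rates given in \cite{Nguyen}. We know of no earlier domain on which shallow networks are universal for one exponent and fail to be so for a larger finite one. Table \ref{table} gives a comparison.

\begin{table}[h]
\caption{Exponents for which shallow networks are universal approximators}\label{table}
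\begin{center}
\begin{tabular}{lll}
Domain & Set of exponents & Reference\\
\midrule
$[0,1]^n$ & $[1,\infty)$ & \cite{Hornik}, \cite{Pinkus}\\
$\RR\times[0,1]^n$ & contains $[2,\infty)$ & \cite{WQ}\\
$\RR\times\RR^+$, $\RR^2\times[0,1]^n$ & empty & \cite{WQ}\\
$\Omega\times[0,1]^n$, suitable smooth $\Omega\subset\RR^2$ & any prescribed $G_\delta$ set & This paper
\end{tabular}
\end{center}
\end{table}

The closest phenomenon in harmonic analysis concerns the span of the translates of a function in $L^1\cap L^\infty$, whose density in $L^p$ also depends on $p$ \cite{Beurling}, \cite{LO}. There, however, density always passes to larger exponents. From that subject we borrow the scheme of building an annihilator by successive small corrections with shrinking supports, as in \cite[Section 4.3]{LO}. Our annihilators are signed superpositions of straight lines in a double cone; related examples for the Radon transform appear in \cite[Section 5]{BL}.

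The domain is a neighbourhood of a family of lines, which we thin in two ways. Restricting the slopes destroys annihilators of networks in $L^p$ for large $p$, and spares them for small $p$. Forcing the lines through narrow gates does the opposite. For thresholds above $2$ our gates are Kakeya sets, whose use to distinguish between exponents goes back to Fefferman \cite{Fefferman}. Combining the two operations isolates a prescribed interval of exponents (Theorem \ref{separation}).

Notations: $z=(x,y)$ is a point of the plane; $\langle\,,\rangle$ is the dot product; $p'=p/(p-1)$; $\lambda_2$ is the planar Lebesgue measure; $\mathbf 1_E$ is the indicator of $E$; $\widehat f(\xi)=\int e^{-2\pi i\langle z,\xi\rangle}f(z)dz$; $\|\cdot\|_s$ is the $L^s$ norm on the whole space; $\kappa\in C_c^\infty(-3,3)$ is a fixed even function equal to $1$ on $[-2,2]$; $C$ is a constant which may depend on the exponents and on the fixed functions and sets. Functions other than Fourier transforms are real-valued. Since $\|u\|_s\le\max(\|u\|_{s_0},\|u\|_{s_1})$ for $s_0\le s\le s_1$, an error bound for a compact set of exponents only needs checking at its two extremes. We use this without further comment.

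\section{Neural networks}
\paragraph{Representation spaces}
For a locally bounded Borel function $\phi:\RR\to\RR$, let $\cS_n(\phi)$ be the linear span of the neurons $\phi(\langle a,\cdot\rangle+\varrho)$, where $a\in\RR^n$ and $\varrho\in\RR$. Its elements are the shallow $\phi$ networks. For a measurable set $X\subset\RR^n$, the set of exponents of universal approximation is
\[
\cE(\phi,X)=\{p\in[1,\infty):\ \cS_n(\phi)\cap L^p(X)\text{ is dense in }L^p(X)\}.
\]

\paragraph{Activation functions}
We call $\phi$ \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item[(A1)] There are affine functions $\ell_\pm$ such that $\phi(t)-\ell_\pm(t)\to0$ as $t\to\pm\infty$.
\item[(A2)] There is $\psi\in\cS_1(\phi)$ with $|\psi(t)|\le C(1+|t|)^{-3}$ and $\int\psi=1$.
\end{enumerate}
\begin{example}
The Heaviside function, the logistic function and $\tanh$ are admissible, with $\psi$ a multiple of $\phi(t+1)-\phi(t)$. So are \textup{ReLU}, \textup{ELU}, \textup{Softplus} and \textup{LeakyReLU}, with $\psi$ a multiple of $\phi(t+1)-2\phi(t)+\phi(t-1)$.
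\end{example}

\paragraph{Ridge sums}
Let $\mathscr S_0$ be the space of Schwartz functions on $\RR$ whose Fourier transforms vanish near $0$. A \emph{ridge sum} is a finite sum $F(z)=\sum_jg_j(\langle a_j,z\rangle)$ with $g_j\in\mathscr S_0$ and $a_j\in\RR^2\setminus\{0\}$. A nonzero vector $a$ is \emph{transversal} to $Y\subset\RR^2$ if
\[
1+|z|\le C(1+|\langle a,z\rangle|)\qquad(z\in Y).
\]
In this case Fubini's theorem gives, for measurable $Y$ and $g$,
\begin{equation}\label{weight}
\int_Y|g(\langle a,z\rangle)|^pdz\le C\int_\RR|g(t)|^p(1+|t|)dt .
\end{equation}
A ridge sum is transversal to $Y$ if all its vectors $a_j$ are. It then lies in $L^1(Y)\cap L^\infty(Y)$.

\section{Superpositions of lines}
In this section, we show how to thin a family of lines while changing a superposition of them very little. A pair $(c,b)$ stands for the line $y=cx+b$, and $Q=(0,1)^2$. Let $\Delta u(\cdot,t)=u(\cdot,t)-u(\cdot,t-1)$ be the difference operator in the second variable. For smooth $v(c,b)$ vanishing for large $|c|$, set
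\[
Tv(x,y)=\int_\RR v(c,y-cx)\,dc,\qquad Hv=T\Delta^3v=\Delta^3Tv .
\]
Integrating $\frac{d}{dc}v(c,y-cx)$ over $c$, we obtain
\begin{equation}\label{parts}
T(\partial_cv)=x\,T(\partial_bv).
\end{equation}
For a set $K$ of lines, put
\[
\Lambda(K)=\{(x,cx+b+j):x\in\RR,\ (c,b)\in K,\ j=0,1,2,3\}.
\]
If $K$ is compact, then $\Lambda(K)$ is closed, and $a=(a_1,a_2)$ is transversal to it provided $a_1+a_2c\ne0$ on $K$. If $W\in C_c^\infty(\RR^2)$, then $HW$ vanishes outside $\Lambda(\supp W)$.

Let $\cV$ be the space of functions $v(c,b)$ whose Fourier transform in $b$ belongs to $C_c^\infty(\RR\times(\RR\setminus\{0\}))$. The first lemma is a form of the classical plane wave decomposition.

\begin{lemma}\label{planewave}
\textup{(a)} If $\widehat f\in C_c^\infty(\{\xi_2\ne0\})$, then $f=Tv$ for some $v\in\cV$ such that $v(c,\cdot)=0$ unless $c=-\xi_1/\xi_2$ for some $\xi\in\supp\widehat f$.

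\textup{(b)} For $f\in C_c^\infty(\RR^2)$ there are $v_k\in\cV$ with $Tv_k\to f$ in $L^s$ for all $1<s\le\infty$.

\textup{(c)} Let $v\in\cV$, and suppose $1+|z|\le C(1+|y-cx|)$ whenever $z\in Y$ and $v(c,\cdot)\neq0$. Then $Tv$ is a limit in $L^1(Y)\cap L^\infty(Y)$ of ridge sums $\sum_jg_j(y-c_jx)$ transversal to $Y$.
\end{lemma}
\begin{proof}
For (a), take $v(c,b)=\int\widehat f(-ct,t)e^{2\pi itb}|t|dt$ and use Fourier inversion. For (b), apply (a) to the function with Fourier transform $(1-\kappa(k\xi_2))\kappa(|\xi|/k)\widehat f(\xi)$. The second factor causes an error which tends to zero in the Schwartz space. By Young's inequality in $y$, the first causes an error $O(k^{1/s-1})$ in $L^s$. For (c), the Riemann sums $k^{-1}\sum_jv(j/k,y-jx/k)$ converge to $Tv$ locally uniformly, and they are bounded on $Y$ by $C(1+|z|)^{-3}$.
\end{proof}

\subsection{Thinning the slopes}
Call $v$ \emph{balanced} if $v=\partial_bV$, where $V$ is a Schwartz function vanishing for large $|c|$. The elements of $\cV$ are balanced, and so is $\Delta^3W$ for $W\in C_c^\infty(\RR^2)$. For a Schwartz function $u$ vanishing for $|c|\ge L$, and $1\le s\le\infty$, we have
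\begin{equation}\label{schur}
\|T(\gamma(c)u)(x,\cdot)\|_s\le C(1+|x|)^{1/s-1}\|\gamma\|_{L^s(-L,L)} .
\end{equation}
This is Schur's test, since $\int|u(c,y-cx)|dy\le C$ and $\int|u(c,y-cx)|dc\le C/(1+|x|)$. By (\ref{parts}) and (\ref{schur}), a balanced $v$ satisfies $\|Tv(x,\cdot)\|_s\le C(1+|x|)^{1/s-2}$. Hence $Tv\in L^s(\RR^2)$ for $1<s\le\infty$.

For $\zeta\in C_c^\infty(\RR)$, an integer $N\ge1$ and $0<\delta\le1/N$, write
\[
\zeta_{N,\delta}(t)=\sum_{j\in\ZZ}\zeta\Big(\frac{t-j/N}{\delta}\Big).
\]
Fix $\rho\in C_c^\infty(-1,1)$ with $\rho\ge0$ and $\sum_j\rho(t-j)=1$, so that $\int\rho=1$. Put $\Pi_{N,\delta}=(N\delta)^{-1}\rho_{N,\delta}$ and $\zeta^*(t)=2\rho(2t)-\rho(t)$. If $N$ and $1/\delta$ are powers of $2$, telescoping gives
\begin{equation}\label{telescope}
\Pi_{N,\delta}-1=\sum_{\mu\in\{2\delta,4\delta,\ldots,1/N\}}(N\mu)^{-1}\zeta^*_{N,\mu}.
\end{equation}

\begin{lemma}\label{comb}
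Let $v$ be balanced, $\int\zeta=0$, $c_0\in\RR$ and $1<s\le\infty$. Then
\[
\|T(\zeta_{N,\delta}(c-c_0)v)\|_s\le CN^{1/s}\delta^{1-1/s}.
\]
\end{lemma}
\begin{proof}
Put $\gamma(c)=\zeta_{N,\delta}(c-c_0)$ and $m=(N\delta)^{1/s}$. As $\zeta$ has a compactly supported primitive, $\gamma$ has a primitive $\Gamma$ such that $\Gamma/\delta$, $\gamma$ and $\delta\gamma'$ have norms $O(m)$ in $L^s(-L,L)$. Applying (\ref{parts}) to $\Gamma v$ and to $\gamma V$, we get
\[
T(\gamma v)=xT(\Gamma\partial_bv)-T(\Gamma\partial_cv)=x^{-1}\big(T(\gamma'V)+T(\gamma\partial_cV)\big).
\]
By (\ref{schur}), $\|T(\gamma v)(x,\cdot)\|_s$ is at most $Cm\delta(1+|x|)^{1/s}$, and also at most $Cm\delta^{-1}|x|^{1/s-2}$. Use the first bound for $|x|\le1/\delta$ and the second for $|x|>1/\delta$. The $L^s$ norm in $x$ is then at most $Cm\delta^{1-2/s}$.
\end{proof}

\begin{proposition}\label{slopes}
\textup{(a)} Given $c_0\in\RR$, there are smooth functions $\theta_k(c)$, each vanishing near $c_0$, such that $T(\theta_kv)\to Tv$ in $L^s$ for all balanced $v$ and $1<s\le\infty$.

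\textup{(b)} Given $r\in(1,\infty)\setminus\{2\}$, there are smooth functions $\theta_k(c),\vartheta_k(c)$, with disjoint supports for each large $k$, such that for all balanced $v$,
\[
T(\theta_kv)\to Tv\ \text{ in }L^s\ \ (r<s\le\infty),\qquad T(\vartheta_kv)\to Tv\ \text{ in }L^s\ \ (r'<s\le\infty).
\]
\end{proposition}
\begin{proof}
Take $\zeta\in C_c^\infty(-4,4)$ with $\zeta=1$ on $[-2,2]$ and $\int\zeta=0$, and let $\delta=2^{-k}$, $k\ge3$. Part (a) follows from Lemma \ref{comb} with $\theta_k(c)=1-\zeta_{1,\delta}(c-c_0)$.

In (b) we may assume $r<2$, by symmetry. Put $N=2^{\lfloor(r-1)k\rfloor}$, $\theta_k=1-\zeta_{N,\delta}$ and $\vartheta_k=\Pi_{N,\delta}$. The supports are disjoint once $N\delta\le1/8$. By Lemma \ref{comb}, the first error is at most $CN^{1/s}\delta^{1-1/s}\le C\delta^{1-r/s}$. By (\ref{telescope}) and the same lemma, the second is at most
\[
CkN^{1/s-1}\delta^{-1/s}\le Ck\,\delta^{(r-1)(1-r'/s)} .\qedhere
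\]
\end{proof}

\subsection{Thinning the intercepts}
Multiplying by $\Pi_{N,\delta}(b)$ forces the lines through slits of width $2\delta$ in the $y$-axis.

\begin{lemma}\label{slits}
Let $W\in C_c^\infty(\RR^2)$, and let $N\le1/\delta$ be powers of $2$. Then
\[
\|H(\Pi_{N,\delta}(b)W)-HW\|_q\le
\begin{cases}CN^{-1/q},&1<q<2,\\ CN^{1/q-1}\delta^{2/q-1},&2<q<\infty.\end{cases}
\]
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_{N,\delta}(b)$ and $v=\Delta^3W$. Since $\Pi$ has period $1$, the function to be estimated is $T((\Pi-1)v)$.

First let $|x|\le1$. Put $\gamma=\zeta^*_{N,\mu}(b)$, and let $\Gamma(b)$ be its primitive, chosen as in Lemma \ref{comb}. By (\ref{parts}), $T(\gamma v)=x^{-1}T(\Gamma\partial_cv)-T(\Gamma\partial_bv)$. Minkowski's inequality $\|Tu(x,\cdot)\|_q\le\int\|u(c,\cdot)\|_qdc$, applied to each side, yields
\[
\|T(\gamma v)(x,\cdot)\|_q\le C(N\mu)^{1/q}\min(1,\mu/|x|).
\]
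Thus $T(\gamma v)$ has norm at most $C(N\mu^2)^{1/q}$ in $L^q(\{|x|\le1\})$. By (\ref{telescope}), this region contributes at most $C\sum_\mu N^{1/q-1}\mu^{2/q-1}$. This geometric sum satisfies the stated bounds.

Now let $|x|\ge1$. Periodicity gives $\int(\Pi-1)v(c,b)db=0$ for every $c$, and therefore
\[
T((\Pi-1)v)(x,y)=\frac1{|x|}\int(\Pi-1)\Big[v\Big(\frac{y-b}x,b\Big)-v\Big(\frac yx,b\Big)\Big]db .
\]
The bracket is supported in a fixed interval of $b$, and its derivative in $b$ is $O(1/|x|)$. The function $\Pi-1$ has a primitive bounded by $2/N$. So the expression is $O(N^{-1}x^{-2})$, and it vanishes unless $|y|\le C|x|$. This region contributes $O(1/N)$, which is within both bounds.
\end{proof}

For $q<2$ the estimate does not depend on $\delta$, so the slits may shrink to points. Given $z_0=(x_0,y_0)$ and a compactly supported function $\omega$ of bounded variation, define the \emph{pencil}
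\[
\cL[\omega,z_0](x,y)=\frac1{|x-x_0|}\,\omega\Big(\frac{y-y_0}{x-x_0}\Big).
\]
For fixed $x\ne x_0$, it is the density of the image of $\omega(c)dc$ under $c\mapsto y_0+c(x-x_0)$.

\begin{lemma}\label{pencil}
Let $U$ be an open set containing $\{(c,y_0-cx_0):c\in\supp\omega\}$. Then $\Delta^3\cL[\omega,z_0]$ can be approximated in $L^q$ by functions $HW$ with $W\in C_c^\infty(U)$, uniformly for $q$ in any compact subset of $(1,2)$.
\end{lemma}
\begin{proof}
For $1<q<2$ we have
\begin{align*}
\|\Delta\cL[\omega,z_0]\|_q^q&=\int|x|^{1-q}\|\omega-\omega(\cdot-1/x)\|_q^q\,dx\\
&\le(2\|\omega\|_\infty)^{q-1}\int|x|^{1-q}\min\big(2\|\omega\|_1,\operatorname{Var}(\omega)/|x|\big)dx<\infty .
\end{align*}
Apply this to the differences between $\omega$ and its mollifications. They have bounded sup norms and variations, and tend to zero in $L^1$. By dominated convergence we may therefore assume that $\omega$ is smooth. Then $W_k(c,b)=\omega(c)k\rho(k(b-y_0+cx_0))$ belongs to $C_c^\infty(U)$ for large $k$, and $HW_k$ is the convolution in $y$ of $\Delta^3\cL[\omega,z_0]$ with $k\rho(k\,\cdot)$.
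\end{proof}

\subsection{Gates}
A pencil occupies an area of order $\eta^2$ within distance $\eta$ of its vertex. For exponents above $2$ we need to do better. We use a standard Kakeya construction (compare \cite{Keich}) and C\'ordoba's method of counting pairs of lines \cite{Cordoba}. The additional point is to control the change of the pencil on the whole plane.

For $M\ge1$ and $0\le c<1$, let
\[
s_k(c)=c-2^{-k}\lfloor2^kc\rfloor,\qquad B(c)=-\frac1M\sum_{k=1}^Ms_k(c).
\]
Let $E_1,\ldots,E_{2^M}$ be the consecutive dyadic intervals of length $2^{-M}$ in $[0,1)$. On $E_i$ we have $B(c)=y_i-c$, where $y_1<y_2<\cdots$. So the lines $(c,B(c))$ with $c\in E_i$ pass through $z_i=(1,y_i)$. Moreover $|B|\le1$, the jumps of $B$ have total size at most $1$, and $\operatorname{Var}(B)\le2$.

\begin{lemma}\label{kakeya}
\textup{(a)} For $0\le x\le1$, the closure of $\{cx+B(c):0\le c<1\}$ has measure at most $2/M$.

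\textup{(b)} Let $\omega\in C_c^\infty(0,1)$, $h_0=\cL[\omega,0]$ and $h_M=\sum_i\cL[\omega\mathbf 1_{E_i},z_i]$. For $1<q<2$,
\[
\|h_M-h_0\|_q^q\le CM^{q-1}.
\]
\end{lemma}
\begin{proof}
(a) Choose $1\le m\le M$ with $|x-m/M|\le1/M$, and write
\[
cx+B(c)=\Big(x-\frac mM\Big)c+\frac1M\sum_{k\le m}(c-s_k(c))-\frac1M\sum_{k>m}s_k(c).
\]
On each of the $2^m$ dyadic intervals of length $2^{-m}$, the middle term is constant, and each of the other two varies by at most $2^{-m}/M$.

(b) Put $u_i=\cL[\mathbf 1_{E_i},z_i]$, $u=\sum_iu_i$ and $S=\sum_{i\ne j}u_iu_j$. Then $|h_M|\le Cu$ and $\int u\,dy=1$. Each $u_i$ takes only the values $0$ and $1/|x-1|$, so
\begin{equation}\label{two}
u\le1/|x-1|\ \text{ where }S=0,\qquad 4/|x-1|^2\le u^2\le2S\ \text{ where }S>0 .
\end{equation}
For $i\ne j$, use as coordinates the slopes $c,\tilde c$ of the lines joining $(x,y)$ to $z_i,z_j$. The Jacobian is $|c-\tilde c|/(x-1)^2$, so $u_iu_j\,dxdy$ becomes $dc\,d\tilde c/|c-\tilde c|$ on $E_i\times E_j$. There we have $|x|=|B(\tilde c)-B(c)|/|\tilde c-c|$.

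Fix $t=\tilde c-c>0$. The set of $c$ for which $c$ and $c+t$ lie in different intervals $E_i$ has measure at most $\min(1,2^Mt)$. Since $\int_0^{1-t}|B(c+t)-B(c)|dc\le2t$, the set where $|B(c+t)-B(c)|\ge Rt$ has measure at most $2/R$. Consequently, for $R\ge2$,
\begin{equation}\label{pairs}
\int_{\RR^2}S\le2\int_0^1\min(1,2^Mt)\frac{dt}t\le CM,\qquad
\int_{|x|\ge R}S\le2\int_0^1\min\Big(\frac2R,2^Mt\Big)\frac{dt}t\le\frac{CM}{\sqrt R}.
\end{equation}
We will use H\"older's inequality in the form $\int f^q\le(\int f)^{2-q}(\int f^2)^{q-1}$. Together with (\ref{two}) and (\ref{pairs}), it gives
\[
\int_{|x|\le2}u^q\le\int_{-2}^2|x-1|^{1-q}dx+4^{2-q}\Big(2\int S\Big)^{q-1}\le CM^{q-1}.
\]
As $h_0\in L^q(\{|x|\le2\})$, this settles the region $|x|\le2$.

Let $d=|h_M-h_0|$. We claim that $\int d\,dy\le C/|x|$ for $|x|\ge2$. Put $\Theta(c)=c+B(c)/x$. Let $g$ be continuous with $|g|\le1$, and let $G$ be a primitive of $g$. Between its jumps $\Theta$ has derivative $1-1/x$. The jumps have total size at most $1/|x|$, and $|\Theta(c)-c|\le1/|x|$. Integration by parts on the intervals $E_i$ gives
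\[
(1-1/x)\int\omega\,g\circ\Theta=-\int\omega'\,G\circ\Theta+O(1/|x|)=\int\omega g+O(1/|x|).
\]
Hence $\int(h_M-h_0)g(y/x)dy=\int\omega\,(g\circ\Theta-g)=O(1/|x|)$ uniformly in $g$, which proves the claim.

On $R\le|x|\le2R$, with $R\ge2$, we thus have $\int d\le C$. By (\ref{two}) and $|h_0|\le C/|x|$, we also have $d^2\le Cd/R+CS$ there. So (\ref{pairs}) and H\"older's inequality bound the integral of $d^q$ over this region by $C(M/\sqrt R)^{q-1}$. Summing over $R=2,4,8,\ldots$ completes the proof.
\end{proof}

\begin{proposition}\label{gate}
Let $U\subset Q$ be open, $\cW\subset C_c^\infty(U)$ finite, $x_0\in\RR$, $p_1\ge1$ and $\epsilon>0$. Let $A\subset(p_1,\infty)$ be nonempty and compact. There are $0<\eta<\epsilon$, an open set $U'\subset U$, and a function $W'\in C_c^\infty(U')$ for each $W\in\cW$, such that
\[
\|HW'-HW\|_{p'}<\epsilon\quad(p\in A),\qquad
\lambda_2\big(\Lambda(U')\cap([x_0,x_0+\eta]\times\RR)\big)<\epsilon\eta^{p_1}.
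\]
\end{proposition}
\begin{proof}
Translation in $x$ acts on lines by $(c,b)\mapsto(c,b+cx_0)$ and commutes with $\Delta$. So we may assume that $x_0=0$ and that $U$ is a bounded open subset of $(0,1)\times\RR$. If the area bound holds for a compact set of lines, then it holds for a small neighbourhood of that set, by continuity of measure. Fix $r\ne2$ with $p_1<r<\min A$.

Suppose $r<2$. Take $\eta=2^{-k}$, $N=2^{\lfloor(2-r)k\rfloor}$ and $W'=\Pi_{N,\eta}(b)W$. Over $[0,\eta]$, the set $\Lambda(\supp W')$ is covered by $O(N)$ rectangles of size $\eta\times4\eta$. Its area is $O(\eta^r)=o(\eta^{p_1})$. By Lemma \ref{slits}, $\|HW'-HW\|_{p'}$ is $O(N^{-1/p'})$ for $p>2$, and $O(\eta^{1-r/p})$ for $r<p<2$. It therefore tends to zero uniformly on compact subsets of $(r,\infty)$, and any large $k$ will do.

Suppose $r>2$, so that $1<p'<2$ for $p\in A$. Let $\delta\to0$ in Lemma \ref{slits}. For $x\neq0$, the functions $T(\Pi_{N,\delta}W)$ converge pointwise to the finite sum
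\[
g_W=\sum_j\cL[\omega_j,(0,j/N)],\qquad \omega_j(c)=W(c,j/N)/N .
\]
By Fatou's lemma we can fix $N$ such that $\|\Delta^3g_W-HW\|_{p'}<\epsilon/3$ for all $p\in A$ and $W\in\cW$. Now take $M$ large and $\eta=M^{-1/(r-2)}$, and set
\[
\tilde g_W=\sum_j\sum_i\cL[\omega_j\mathbf 1_{E_i},(0,j/N)+\eta z_i].
\]
The scaling $h\mapsto\eta^{-1}h(\cdot/\eta)$ sends $\cL[\omega,z_0]$ to $\cL[\omega,\eta z_0]$ and multiplies $L^{p'}$ norms by $\eta^{1-2/p}$. By Lemma \ref{kakeya}(b), with constants now depending on $N$,
\[
\|\tilde g_W-g_W\|_{p'}\le C\eta^{1-2/p}M^{1/p}=C\eta^{1-r/p}\to0 .
\]
Let $K$ be the closure of the set of all lines $(c,j/N+\eta B(c))$ with $c\in\supp\omega_j$, over all $j$ and $W$. For large $M$ it is contained in $U$. By Lemma \ref{kakeya}(a), the part of $\Lambda(K)$ over $[0,\eta]$ has area at most $C\eta^2/M=C\eta^r$. Fix a large $M$, take for $U'$ a small neighbourhood of $K$, and apply Lemma \ref{pencil} to each term of $\tilde g_W$.
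\end{proof}

\section{Approximation capabilities}
In this section, we construct the domain and prove universality for the prescribed exponents.

\subsection{A separation theorem}
The next lemma moves a function into the gates, at the cost of a transversal ridge sum.

\begin{lemma}\label{sweep}
Let $e\in C_c^\infty(\RR^2)$, $X=\{|y|\le|x|+C_0\}$ and $\epsilon>0$. There are $0<\tau<1$ and a finite set $J\subset\ZZ$ with the following property. For $j\in J$, let $\sigma_j$ be any smooth probability density supported in $[j\tau,(j+1)\tau]$, and put $\sigma=\tau\sum_j\sigma_j$. Then some ridge sum $F$ transversal to $X$ satisfies
\[
\|(1-\sigma(x))e-F\|_{L^p(X)}<\epsilon\qquad(1\le p\le\infty).
\]
\end{lemma}
\begin{proof}
Let $J$ index the intervals $[j\tau,(j+1)\tau]$ that meet the projection of $\supp e$ to the $x$-axis. If $u\in C^1$ is supported in this projection, then comparing two averages of $u$ on each interval gives $|\int(1-\sigma)u|\le\tau\|u'\|_1$. Put $G=(1-\sigma)e$. Taking the Fourier transform first in $y$ and then in $x$, we obtain
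\[
|\partial^\alpha\widehat G(\xi)|\le C_{\alpha,k}\,\tau(1+|\xi_1|)(1+|\xi_2|)^{-k}
\]
for all $\alpha$ and $k$, with constants independent of $\tau$ and the $\sigma_j$. Define $G_0$ by $\widehat{G_0}=\kappa(\xi_1/\sqrt{1+\xi_2^2})\widehat G$. The cutoff has bounded derivatives and vanishes unless $|\xi_1|\le3(1+|\xi_2|)$. So every Schwartz seminorm of $G_0$ is $O(\tau)$, and we can fix $\tau$ such that $\|G_0\|_1,\|G_0\|_\infty<\epsilon/3$ for every choice of the $\sigma_j$.

The Fourier transform of the Schwartz function $G-G_0$ is supported in $|\xi_1|\ge2\sqrt{1+\xi_2^2}$. A smooth truncation makes this support compact, with error less than $\epsilon/3$ in $L^1$ and $L^\infty$. Now apply Lemma \ref{planewave}(a) and (c) with $x$ and $y$ exchanged. Only $|c|\le1/2$ occurs, and for such $c$ we have $|x-cy|\ge(|x|-C_0)/2$ on $X$.
\end{proof}

\begin{theorem}\label{separation}
Let $U\subset Q$ be open and $\cW\subset C_c^\infty(U)$ finite. Let $I=[p_0,p_1]$ and $A$ be disjoint compact subsets of $[1,\infty)$. Let $f\in C_c^\infty(\RR^2)$, let $D$ be a closed disc, and let $\epsilon>0$. There are an open set $U'$ with $\overline{U'}\subset U$, a finite set $\cW'\subset C_c^\infty(U')$, and a ridge sum $F$ transversal to $Y=D\cup\Lambda(\overline{U'})$, such that
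\begin{enumerate}
\item[\textup{(a)}] $\|F-f\|_{L^p(Y)}<\epsilon$ for all $p\in I$;
\item[\textup{(b)}] for each $W\in\cW$ and $p\in A$, some $W'\in\cW'$ satisfies $\|HW'-HW\|_{p'}<\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to obtain the bounds with $3\epsilon$. Let $A^-$ and $A^+$ be the parts of $A$ to the left and to the right of $I$. Enlarging $A$, we assume that $A^+\ne\emptyset$, and that $A^-\ne\emptyset$ if $p_0>1$. We will replace each $W$ by a function $W^-$ that serves for $A^-$ and a function $W^+$ that serves for $A^+$.

\emph{Step 1: the functions $W^-$.} Suppose $p_0>1$, and choose $r\ne2$ with $\max A^-<r<p_0$. By Lemma \ref{planewave}(b) and Proposition \ref{slopes}(b), there are $v\in\cV$ and smooth functions $\theta(c),\vartheta(c)$ with disjoint supports such that, with $W^-=\vartheta W$,
\[
\|T(\theta v)-f\|_p<\epsilon\quad(p\in I),\qquad\|HW^--HW\|_{p'}<\epsilon\quad(p\in A^-,\ W\in\cW).
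\]
Here we used $p'>r'$ for $p\in A^-$. Choose an open set $U^-$ containing the supports of the $W^-$, such that $\overline{U^-}\subset U$ and no line of $\overline{U^-}$ has its slope in $\supp\theta$. Put $Y^-=D\cup\Lambda(\overline{U^-})$. The slopes in $\overline{U^-}$ are at positive distance from $\supp\theta$, so Lemma \ref{planewave}(c) applies to $\theta v$. It gives a ridge sum $F_1=\sum_jg_j(y-c_jx)$ transversal to $Y^-$, with
\begin{equation}\label{first}
\|f-F_1\|_{L^p(Y^-)}<\epsilon\qquad(p\in I).
\end{equation}
If $p_0=1$, then $A^-$ is empty, and we take $W^-=0$, $U^-=\emptyset$ and $Y^-=D$. As $D$ is bounded, (\ref{first}) then follows directly from Lemma \ref{planewave}(b), with $s=\infty$, and (c).

\emph{Step 2: removing the slopes of $F_1$.} Apply Proposition \ref{slopes}(a) successively to the finitely many $c_j$. We obtain an open set $U^\circ\subset U$, whose closure contains no line with one of these slopes, and functions $W^\circ\in C_c^\infty(U^\circ)$ with
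\[
\|HW^\circ-HW\|_{p'}<\epsilon\qquad(p\in A^+,\ W\in\cW).
\]
Now $F_1$ is transversal to $Y^\circ=Y^-\cup\Lambda(\overline{U^\circ})$, so $f-F_1\in L^1(Y^\circ)\cap L^\infty(Y^\circ)$. Since $Y^-$ is closed, (\ref{first}) and dominated convergence provide $\chi\in C_c^\infty(\RR^2\setminus Y^-)$ such that
\begin{equation}\label{second}
\|(1-\chi)(f-F_1)\|_{L^p(Y^\circ)}<\epsilon\qquad(p\in I).
\end{equation}
The remaining error $e=\chi(f-F_1)$ is smooth, has compact support, and vanishes on $Y^-$.

\emph{Step 3: the functions $W^+$.} Take $C_0$ so large that $Y^\circ\subset X=\{|y|\le|x|+C_0\}$. Let $\tau$ and $J$ be given by Lemma \ref{sweep}, and let $0<\epsilon_1<\tau$. Starting from $U^\circ$ and the $W^\circ$, apply Proposition \ref{gate} successively at $x_0=j\tau$, $j\in J$, with the set $A^+$ and tolerance $\epsilon_1$. The open sets decrease, so the earlier area bounds persist. We end with an open set $U^+\subset U^\circ$, functions $W^+\in C_c^\infty(U^+)$ and numbers $\eta_j<\tau$ such that
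\[
\|HW^+-HW^\circ\|_{p'}\le|J|\epsilon_1\quad(p\in A^+),\qquad
\lambda_2\big(\Lambda(U^+)\cap([j\tau,j\tau+\eta_j]\times\RR)\big)<\epsilon_1\eta_j^{p_1}.
\]
Choose smooth probability densities $\sigma_j\le2/\eta_j$ supported in $[j\tau,j\tau+\eta_j]$. For $p\le p_1$,
\[
\|\sigma_j(x)\|_{L^p(\Lambda(U^+))}\le2\big(\epsilon_1\eta_j^{p_1-p}\big)^{1/p}\le2\epsilon_1^{1/p_1}.
\]
The objects $e,\tau,J$ were fixed before $\epsilon_1$. So for small $\epsilon_1$ we have $|J|\epsilon_1<\epsilon$ and
\begin{equation}\label{third}
\|\sigma e\|_{L^p(Y^-\cup\Lambda(U^+))}<\epsilon\qquad(p\in I).
\end{equation}

Let $F_2$ be the ridge sum of Lemma \ref{sweep} for these $\sigma_j$, and put $F=F_1+F_2$. Let $\cW'$ consist of all $W^-$ and $W^+$, and let $U'$ be a neighbourhood of their supports with closure in $U^-\cup U^+$. Then (b) holds. Moreover $Y\subset Y^-\cup\Lambda(U^+)\subset Y^\circ$, so $F$ is transversal to $Y$. Finally, (a) follows from (\ref{second}), Lemma \ref{sweep}, (\ref{third}) and the identity
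\[
f-F=(1-\chi)(f-F_1)+\big((1-\sigma)e-F_2\big)+\sigma e.\qedhere
\]
\end{proof}

\subsection{Construction of the domain}\label{construction}
Fix a $G_\delta$ set $P\subset[1,\infty)$. Write $P=\bigcap_jO_j$, where the $O_j$ are relatively open and decreasing. We may assume $(j,\infty)\subset O_j$. Split each component of $O_j$ into compact intervals $I$ which accumulate at no point of $O_j$. Enlarge them slightly to bounded relatively open intervals $I^*\subset O_j$, so that, for fixed $j$, each point lies in only finitely many $I^*$. Let $\varphi_1,\varphi_2,\ldots\in C_c^\infty(\RR^2)$ be dense in every $L^p(\RR^2)$, $p<\infty$. For each $j$, list the triples $(I,I^*,\varphi_i)$ with $i\le j$. Merge these lists, keeping repetitions, into one sequence $(I_k,I_k^*,f_k)$. The set $A_k=[1,k+\sup I_k^*]\setminus I_k^*$ is nonempty, compact and disjoint from $I_k$, and the following hold.
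\begin{enumerate}
\item[$P1$.] If $p\in P$ and $i\ge1$, then $p\in I_k$ and $f_k=\varphi_i$ for infinitely many $k$.
\item[$P2$.] If $p\notin P$, then $p\in A_k$ for all large $k$, because $p$ lies in only finitely many $O_j$.
\end{enumerate}

Let $U_1=Q$, and let $D_1$ be the closed disc of radius $5$ about the origin. Let $\cW_1$ consist of one nonzero nonnegative $W\in C_c^\infty(Q)$. Then $HW\ne0$, since $HW(0,y)=\int W(c,y)dc$ for $0<y<1$.

Suppose we have an open set $U_k$, a closed disc $D_k$, and a nonempty finite set $\cW_k\subset C_c^\infty(U_k)$ whose elements satisfy $HW\neq0$. Put $R_k=k(1+\max_{W\in\cW_k}\|W\|_1)$. With $\epsilon_0=1$, choose $\epsilon_k>0$ such that
\begin{equation}\label{eps}
\epsilon_k\le\min(\epsilon_{k-1}/2,R_k^{-4}),\qquad4\epsilon_k\le\|HW\|_s\quad(W\in\cW_k,\ 1<s\le\infty).
\end{equation}
This is possible because $\|HW\|_s$ is at least the integral of $|HW|$ over any unit square. Theorem \ref{separation}, applied to $U_k,\cW_k,I_k,A_k,f_k,D_k,\epsilon_k$, gives $U_{k+1}$, $\cW_{k+1}$, $F_k$ and $Y_k=D_k\cup\Lambda(\overline{U_{k+1}})$. Discard from $\cW_{k+1}$ the functions with $HW=0$. By (\ref{eps}), conclusion (b) remains true, so $\cW_{k+1}\ne\emptyset$.

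Consider the open set
\[
\Omega_k=\{z:\operatorname{dist}(z,Y_k)<\delta_k(1+|z|)\}.
\]
For small $\delta_k$, the triangle inequality shows that $F_k$ is transversal to $\Omega_k$. As $\delta_k\to0$, these sets decrease to the closed set $Y_k$. By dominated convergence we can fix such a $\delta_k<1$ with
\begin{equation}\label{approx}
\|F_k-f_k\|_{L^p(\Omega_k)}<\epsilon_k\qquad(p\in I_k).
\end{equation}
Put $t_k=k+k/\min_{j\le k}\delta_j$. The closed $k$-neighbourhood of $\Lambda(\overline{U_{k+1}})\cap\{x=t_k\}$ is contained in $\Omega_1\cap\cdots\cap\Omega_k$. Let $D_{k+1}\supset D_k$ be a closed disc about the origin that contains this neighbourhood. This completes the induction.

The set $K=\bigcap_k\overline{U_k}\subset Q$ is nonempty and compact, and $\Lambda(K)=\bigcap_k\Lambda(\overline{U_k})$ by compactness. Let $Z_k$ be the closed $k$-neighbourhood of $\Lambda(K)\cap\{x=t_k\}$, and put
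\[
Z=D_1\cup\Lambda(K)\cup\bigcup_kZ_k .
\]
This set is closed because $t_k\ge2k$. It is connected because all the lines forming $\Lambda(K)$ meet $D_1$. It is contained in $\bigcap_k\Omega_k$, which is open because $\Omega_k\supset D_k$ and the $D_k$ exhaust the plane. Take a smooth function $u$ equal to $1$ on $Z$ and to $0$ outside $\bigcap_k\Omega_k$, and a regular value $t\in(0,1)$ of $u$. We define $\Omega$ as the component of $\{u>t\}$ containing $Z$. It is a connected open set with smooth boundary, and
\begin{equation}\label{between}
Z\subset\Omega\subset\bigcap_k\Omega_k .
\end{equation}

\subsection{From ridge sums to neural networks}
We pass to networks, and add bounded variables, by the familiar devices of convolution and differentiation in the weights \cite{Pinkus}.

\begin{theorem}\label{dense}
Let $\phi$ be admissible, $n\ge0$ and $p\in P$. Then $p\in\cE(\phi,\Omega\times[0,1]^n)$.
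\end{theorem}
\begin{proof}
Write $(z,w)$ for a point of $X=\Omega\times[0,1]^n$, and let $\mathcal N$ be the closure of $\cS_{n+2}(\phi)\cap L^p(X)$ in $L^p(X)$. In the space $L_*=L^p(\RR,(1+|t|)dt)$, translations are strongly continuous, and translation by $t$ has norm at most $1+|t|$. Let $\psi$ be as in (A2), let $\psi_k=k\psi(k\,\cdot)\in L_*$, and let $G$ be a Schwartz function. We have the Bochner integrals
\[
G*\psi_k=\int G(t)\psi_k(\cdot-t)dt=\int\psi(t)G(\cdot-t/k)dt
\]
in $L_*$. The first lies in the closure of $\cS_1(\phi)\cap L_*$, and the second tends to $G$. Hence $G$ lies in that closure.

Let $a$ be transversal to $\Omega$. By (\ref{weight}), it follows that $G(\langle a,z\rangle+\langle\beta,w\rangle)\in\mathcal N$ for all $\beta\in\RR^n$. This is a smooth function of $\beta$ with values in $L^p(X)$. Its derivatives at $\beta=0$ are $G^{(|\alpha|)}(\langle a,z\rangle)w^\alpha$, and they also lie in $\mathcal N$. Every element of $\mathscr S_0$ has Schwartz primitives of all orders. Therefore $F(z)w^\alpha\in\mathcal N$ for every multi-index $\alpha$ and every ridge sum $F$ transversal to $\Omega$.

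By $P1$, (\ref{approx}) and (\ref{between}), we conclude that $\varphi_i(z)w^\alpha\in\mathcal N$ for all $i$ and $\alpha$. These functions span a dense subspace of $L^p(X)$.
\end{proof}

\section{Inexpressivity}
In this section, we prove that universality fails on $\Omega$ for all remaining exponents. A network may be integrable through cancellation among its neurons, so we first describe the integrable networks. As in \cite[Proposition 4.1]{WQ}, the idea is to go to infinity along a level line of a neuron.

\begin{lemma}\label{structure}
Let $\phi$ satisfy \textup{(A1)}, $1\le p<\infty$ and $\Phi\in\cS_2(\phi)\cap L^p(\Omega)$. Then $\Phi$ is equal almost everywhere on $\RR^2$ to a finite sum of functions $g(a_1x+a_2y)$, where $|g(t)|\le C(1+|t|)$ and $a_1+a_2c\ne0$ for all $(c,b)\in K$.
\end{lemma}
\begin{proof}
Fix $(c,b)\in K$. The neurons of $\Phi$ with $a\ne0$ and $a_1+a_2c=0$ add up to a function $G(y-cx)$. We claim that it is affine almost everywhere. Let $D$ be any disc, and put $z_k=(t_k,ct_k+b)$. For large $k$ we have $z_k+D\subset Z_k\subset\Omega$, and these discs leave every compact set. Hence $\Phi(z_k+\cdot)\to0$ in $L^p(D)$.

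For each other nonconstant neuron, $\langle a,z_k\rangle\to\pm\infty$. By (A1), its translate by $z_k$ differs from an affine function by $o(1)$, uniformly on $D$. Thus $G(b+y-cx)$ is a limit of affine functions in $L^p(D)$. These form a closed subspace, and $D$ is arbitrary, so the claim follows.

We can therefore replace all neurons for which $a_1+a_2c$ vanishes somewhere on $K$ by one affine function. That function has the required form, with $a=(1,0)$ and $a=(0,1)$, since $c>0$ on $K$. The remaining neurons grow at most linearly, by (A1).
\end{proof}

\begin{theorem}\label{notdense}
Let $p\in[1,\infty)\setminus P$. There is a nonzero $h\in L^{p'}(\Omega)$ such that $\int_\Omega\Phi h=0$ for all $\phi$ satisfying \textup{(A1)} and all $\Phi\in\cS_2(\phi)\cap L^p(\Omega)$. Consequently, $p\notin\cE(\phi,\Omega\times[0,1]^n)$ for all such $\phi$ and all $n\ge0$.
\end{theorem}
\begin{proof}
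By $P2$, there is $k_0$ such that $p\in A_k$ for $k\ge k_0$. Starting from any $W_{k_0}\in\cW_{k_0}$, Theorem \ref{separation}(b) provides $W_k\in\cW_k$ with $\|HW_{k+1}-HW_k\|_{p'}<\epsilon_k$. By (\ref{eps}), $HW_k$ converges in $L^{p'}(\RR^2)$ to a function $h$ satisfying
\[
\|h-HW_k\|_{p'}\le2\epsilon_k,\qquad\|h\|_{p'}\ge2\epsilon_{k_0}>0 .
\]
It vanishes almost everywhere outside $\bigcap_k\Lambda(\overline{U_k})=\Lambda(K)\subset\Omega$.

Let $\Phi\in\cS_2(\phi)\cap L^p(\Omega)$. The functions $h$ and $HW_k$ vanish outside $\{|y|\le|x|+4\}$, and on this set $\kappa(x/R_k)\Phi$ has $L^p$ norm at most $CR_k^3$. Since $\Phi h$ is integrable and $R_k^3\epsilon_k\to0$,
\begin{equation}\label{limit}
\int_\Omega\Phi h=\lim_{k\to\infty}\int_{\RR^2}\kappa(x/R_k)\Phi h=\lim_{k\to\infty}\int_{\RR^2}\kappa(x/R_k)\,\Phi\,HW_k .
\end{equation}
Take one term $g(a_1x+a_2y)$ from Lemma \ref{structure}, and put $\nu=a_1+a_2c$. By compactness, $|\nu|\ge\nu_0>0$ on $U_k$ for all large $k$. After the substitution $y=cx+b$, the contribution of this term to the last integral is $\iint\Psi_k\,\Delta^3W_k\,dc\,db$, where
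\[
\Psi_k(c,b)=\int\kappa\Big(\frac x{R_k}\Big)g(\nu x+a_2b)dx=\int\kappa\Big(\frac{x-a_2b/\nu}{R_k}\Big)g(\nu x)dx .
\]
The second expression and the linear growth of $g$ give $|\partial_b^3\Psi_k|\le CR_k^{-3}R_k^2$ for $0\le b\le4$. Moving the third difference from $W_k$ to $\Psi_k$, we bound the contribution by $C\|W_k\|_1/R_k\le C/k$. So the limit in (\ref{limit}) is zero.

Finally, if $\Phi\in\cS_{n+2}(\phi)\cap L^p(\Omega\times[0,1]^n)$, then $\Phi(\cdot,w)\in\cS_2(\phi)\cap L^p(\Omega)$ for almost every $w$. By Fubini's theorem, the function $(z,w)\mapsto h(z)$ annihilates $\Phi$.
\end{proof}

For $p>1$, $p\notin P$, this gives a lower bound which is independent of the width and of the activation function. By H\"older's inequality, the target $f=\operatorname{sgn}(h)|h|^{p'-1}$ satisfies $\|f-\Phi\|_{L^p(\Omega)}\ge\|f\|_{L^p(\Omega)}$ for all $\Phi\in\cS_2(\phi)$ and all $\phi$ satisfying (A1).

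\section{Sets of exponents}
It remains to see that the class of $G_\delta$ sets cannot be enlarged.

\begin{lemma}\label{necessary}
Let $X\subset\RR^n$ be measurable. If $\phi$ is the Heaviside function, then $\cE(\phi,X)$ is a $G_\delta$ set. If $\phi$ is any bounded Borel function, then $\cE(\phi,X)$ is the union of a $G_\delta$ set and a countable set.
\end{lemma}
\begin{proof}
Let $\varphi_i\in C_c^\infty(\RR^n)$ be dense in every $L^p(\RR^n)$, $p<\infty$. Then
\[
\cE(\phi,X)=\bigcap_{i,k}V_{i,k},\qquad V_{i,k}=\bigcup_{\Phi\in\cS_n(\phi)}\{p:\|\Phi-\varphi_i\|_{L^p(X)}<1/k\}.
\]
A Heaviside network takes finitely many values. If it belongs to one space $L^p(X)$, it therefore belongs to $L^1(X)\cap L^\infty(X)$, and $\|\Phi-\varphi_i\|_{L^p(X)}$ is continuous in $p$. So $V_{i,k}$ is relatively open.

If $\phi$ is bounded and this norm is finite at $p$, then it is finite and continuous on $[p,\infty)$. Hence every $p\in V_{i,k}$ has an interval $[p,p+\delta)$ in $V_{i,k}$. A point of $V_{i,k}$ outside its interior is thus the left endpoint of a component of the interior, and there are only countably many such points.
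\end{proof}

Theorem \ref{dense}, Theorem \ref{notdense} and Lemma \ref{necessary} together give our main result.

\begin{theorem}\label{main}
For a set $P\subset[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item $P$ is a $G_\delta$ set.
\item There is a connected open set $\Omega\subset\RR^2$ with smooth boundary such that $\cE(\phi,\Omega\times[0,1]^n)=P$ for every admissible $\phi$ and every $n\ge0$.
\item There is a measurable subset $X$ of some Euclidean space such that $\cE(\phi,X)=P$ for every admissible $\phi$.
\end{enumerate}
\end{theorem}

For a single unbounded activation function such as ReLU, every $G_\delta$ set occurs; we do not decide whether further sets can occur as well.

ReLU networks with two hidden layers are dense in $L^p(\RR^n)$ for all $1\le p<\infty$ \cite[Section 5]{WQ}, and hence in $L^p(X)$ for every measurable $X\subset\RR^n$. So Theorem \ref{main} also shows that the benefit of depth can depend on the norm.

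\begin{example}
There is a smooth connected planar domain $\Omega$ on which the least number of hidden layers that makes \textup{ReLU} networks dense in $L^p(\Omega)$ is one if $p$ is irrational, and two if $p$ is rational. There is another on which a second hidden layer is needed for $p=2$ and for no other $p\in[1,\infty)$.
\end{example}

\end{document}
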